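# Sharp Uniform-in-Time Stability and Generalization Rates for Stochastic Gradient Descent on Uniformly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with a constant step-size is $O(1/n)$-stable at all times on smooth strongly convex losses. Zhu, Gürbüzbalaban, Raj and Şimşekli (2023) stated a bound of order $n^{-1/p}$ for uniformly convex losses with exponent $p\in(1,2)$, and suggested that this rate might be improvable. We observe that no loss has such an exponent, and we settle the question for $p>2$. We determine the worst-case time-uniform stability, up to constants, for every Wasserstein order, sample size and batch-size, and for every step-size up to the inverse smoothness. For a fixed batch-size, $n^{-1/p}$ is optimal in the $p$-Wasserstein distance. In the $1$-Wasserstein distance, the optimal rate is $1/n$ for $p<3$, $(\log n)/n$ for $p=3$, and $n^{-1/(p-2)}$ for $p>3$. Our main result is that the expected generalization error, with i.i.d. data and a Lipschitz surrogate loss, attains these rates. No other proof technique can therefore improve them. The example is a regularized linear loss in polynomial dimension, on which SGD memorizes long strings of past minibatches although each of its steps is non-expansive.

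**Keywords:** stochastic gradient descent, Wasserstein stability, uniform convexity, generalization lower bounds.

## 1 Introduction

A learning algorithm seeks a parameter $\theta\in\mathbb R^d$ with small population risk $\mathbb E_{x\sim\mathcal D}f(\theta,x)$, using only an i.i.d. sample $X_n=(x_1,\dots,x_n)$ from $\mathcal D$. SGD does this through the recursion
$$\theta_k=\theta_{k-1}-\frac\eta b\sum_{i\in\Omega_k}\nabla f(\theta_{k-1},x_i),\qquad\theta_0=0,\tag{1}$$
where $\eta$ is the step-size and the minibatches $\Omega_k$ are independent uniform $b$-element subsets of $\{1,\dots,n\}$.

Algorithmic stability (Bousquet and Elisseeff, 2002) controls the gap between training and test performance. It compares $\theta_k$ with the iterate $\hat\theta_k$ obtained from a sample $\hat X_n$ that differs from $X_n$ in one entry.

Hardt et al. (2016) proved stability of order $1/n$ for smooth strongly convex losses, and of order $\eta k/n$ for smooth convex ones. The growth in $k$ cannot be removed in general (Bassily et al., 2020; Zhang et al., 2022). Time-uniform bounds are available with injected noise (Farghly and Rebeschini, 2021). Zhu et al. (2023) derived such bounds from geometric ergodicity, using the perturbation theory of Rudolf and Schweizer (2018). In their Section 4.2 they also consider uniformly convex losses without injected noise. There they state a rate $n^{-1/p}$ and leave its optimality open.

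For exact minimizers of $p$-uniformly convex objectives, the known stability rate is $n^{-1/(p-1)}$ (see, e.g., Liu et al., 2017). For SGD at flat minima, Zhang et al. (2026) prove geometric ergodicity under a non-degeneracy condition on the gradient noise. A worst-case data set need not satisfy such a condition.

Another line of work proves lower bounds on the generalization error itself in convex problems (Feldman, 2016; Amir et al., 2021; Livni, 2024; Schliserman et al., 2025; Vansover-Hager et al., 2025; Burla and Livni, 2026). We take from it the idea of storing the sample in the iterate. Its constructions for gradient methods typically use non-smoothness to amplify small differences. That mechanism is unavailable here, since every step brings any two points closer together.

To our knowledge, neither the stability nor the generalization error of (1) had been determined on uniformly convex losses. We contribute the following.

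- **Sharp stability.** The class in Section 4.2 of Zhu et al. (2023) is empty (Proposition 1). For its counterpart with $p>2$, we find the worst-case stability in all parameters (Theorem 3). The rate $1/n$ persists exactly for $p<3$, without geometric ergodicity. For every $p>2$, a fixed batch-size is polynomially more stable in the worst case than the full batch.
- **A matching generalization lower bound.** For fixed $b$ and $\eta$, the worst-case expected generalization error after $k$ steps has order
$$\frac1n\sum_{t=1}^{\min(k,n)}t^{-1/(p-2)}.$$
One example attains this for all $k$ simultaneously (Theorem 4).

As in Zhu et al. (2023), generalization is measured by a Lipschitz surrogate loss. Our upper bounds also apply to the training loss, but our generalization lower bound uses a surrogate. The proofs are in the Appendix.

## 2 Technical Background

### 2.1 Wasserstein stability and generalization

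For $q\ge1$, let $\mathcal W_q(\nu,\hat\nu)$ be the infimum of $(\mathbb E\|Y-\hat Y\|^q)^{1/q}$ over couplings of $Y\sim\nu$ and $\hat Y\sim\hat\nu$. Write $\nu_k,\hat\nu_k$ for the laws of $\theta_k,\hat\theta_k$ given the data. For a surrogate loss $\ell$, define
$$\operatorname{gen}_k(\ell)=\mathbb E\Big[\mathbb E_{x\sim\mathcal D}\,\ell(\theta_k,x)-\frac1n\sum_{i=1}^n\ell(\theta_k,x_i)\Big].$$
If $\ell$ is $1$-Lipschitz in $\theta$, then Theorem 2.2 of Hardt et al. (2016) gives
$$|\operatorname{gen}_k(\ell)|\le\sup\mathcal W_1(\nu_k,\hat\nu_k),\tag{2}$$
where the supremum is over data sets that differ in one entry.

### 2.2 Uniformly convex losses

Section 4.2 of Zhu et al. (2023) assumes that, for some $\mu>0$ and $p\in(1,2)$,
$$\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^p\quad\text{for all }\theta,\theta'.\tag{3}$$
The following obstruction is classical in convex analysis (see Zălinescu, 1983). It does not affect the other theorems in the main text of that paper.

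**Proposition 1.** *If $p<2$, no differentiable function satisfies (3).*

The exponents between strong convexity and convexity are $p>2$, which allow flat minima such as $\|\theta\|^p$. A Lipschitz gradient is compatible with such an exponent only at bounded distances, so we truncate (3). Throughout, we fix
$$p>2,\qquad\gamma=\frac1{p-2},\qquad K_1\ge4\mu>0,\qquad0<\eta\le\frac1{K_1},\qquad0<G\le5K_1,$$
and we let $\mathbb B=\{\theta:\|\theta\|\le2\}$.

**Assumption 1.** Each $f(\cdot,x)$ has a $K_1$-Lipschitz gradient.

**Assumption 2.** For all $x,\theta,\theta'$, with $r=\|\theta-\theta'\|$,
$$\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge\mu\min(r^p,r^2).$$

**Assumption 3.** For all $x,\hat x$ and all $\theta\in\mathbb B$, we have $\|\nabla f(0,x)\|\le\mu$ and $\|\nabla f(\theta,x)-\nabla f(\theta,\hat x)\|\le G$.

Assumption 3 is only a normalization when $\sup_x\|\nabla f(0,x)\|<\infty$. Replacing $f$ by $\lambda^{-2}f(\lambda\theta,x)$ with $\lambda\ge1$ preserves Assumptions 1 and 2, and gives the first inequality for large $\lambda$. The second then holds with $G=5K_1$.

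## 3 Wasserstein Stability of SGD on Uniformly Convex Losses

### 3.1 Warm up: forgetting a single perturbation

A *step* is a map $\theta\mapsto\theta-\frac\eta b\sum_{i\in\Omega}\nabla f(\theta,x_i)$, for any data and any minibatch.

**Lemma 2.** *Under Assumptions 1–3, every step maps $\mathbb B$ into itself. If the same $t$ steps are applied to two points of $\mathbb B$ at distance $r>0$, their distance becomes at most*
$$(r^{2-p}+c_p\eta\mu t)^{-\gamma},$$
*where $c_p>0$ depends only on $p$. Moreover, $\nu_k$ converges in every $\mathcal W_q$ to an invariant law $\nu_\infty$.*

The changed data point is used about once every $n/b$ iterations. Each use perturbs the iterate by at most $\eta G/b$, and the perturbation then decays like $t^{-\gamma}$. This decay is summable exactly when $p<3$.

### 3.2 General case: matching upper and lower bounds

Set
$$s=\frac{\eta G}b,\qquad z=\frac G{\mu n\,s^{p-1}}.$$
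The number $z$ compares the lifetime of one perturbation with the waiting time for the next. Define
$$H_q(z)=\begin{cases}
z^{1/(p-1)},&z\ge1,\\
z^{1/q},&z<1,\ q>p-2,\\
\big(z\log(e/z)\big)^{1/q},&z<1,\ q=p-2,\\
z^{1/(p-2)},&z<1,\ q<p-2.
\end{cases}$$

**Theorem 3.** *For each $q\ge1$ there are $c,C>0$, depending only on $p$ and $q$, such that the following hold for all $1\le b\le n$.*

*(i) Under Assumptions 1–3, any two data sets differing in one entry satisfy*
$$\sup_k\mathcal W_q(\nu_k,\hat\nu_k)\le C\,sH_q(z).$$

*(ii) If $G\le\mu$, there are a one-dimensional loss satisfying Assumptions 1–3 and two such data sets with*
$$\mathcal W_q(\nu_\infty,\hat\nu_\infty)\ge c\,sH_q(z).$$

With the other parameters fixed, the worst-case rates in $n$ are as follows.

| | $2<p<3$ | $p=3$ | $p>3$ |
|---|---|---|---|
| $\mathcal W_1$, fixed $b$ | $n^{-1}$ | $n^{-1}\log n$ | $n^{-1/(p-2)}$ |
| $\mathcal W_p$, fixed $b$ | $n^{-1/p}$ | $n^{-1/3}$ | $n^{-1/p}$ |
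| any $\mathcal W_q$, $b=n$ | $n^{-1/(p-1)}$ | $n^{-1/2}$ | $n^{-1/(p-1)}$ |

Thus the estimate $\mathcal W_p^p=O(1/n)$ stated by Zhu et al. (2023) is true and optimal on the corrected class. Deducing generalization from it through $\mathcal W_1\le\mathcal W_p$ loses a power of $n$ for every $p$.

## 4 Generalization Error of SGD on Uniformly Convex Losses

### 4.1 The exact rate

Theorem 3(ii) uses a chosen pair of data sets. It leaves open the possibility that (2) is loose for random data. Our main theorem excludes this.

**Theorem 4.** *Fix $p,\mu,K_1,G,\eta$ and $b$. There are $c,C,n_0>0$ such that the following hold for every $n\ge n_0$.*

*(i) Under Assumptions 1–3, for every dimension, every $\mathcal D$ and every $1$-Lipschitz $\ell$,*
$$|\operatorname{gen}_k(\ell)|\le\frac Cn\sum_{t=1}^{\min(k,n)}t^{-\gamma}\qquad\text{for all }k\ge1.$$

*(ii) In some dimension $d\le Cn^{9+4\gamma}\log n$, there are a finitely supported $\mathcal D$, a loss*
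$$f(\theta,x)=U(\theta)-\langle x,\theta\rangle$$
*satisfying Assumptions 1–3, and a bounded $1$-Lipschitz $\ell$, such that*
$$\operatorname{gen}_k(\ell)\ge\frac cn\sum_{t=1}^{\min(k,n)}t^{-\gamma}\qquad\text{for all }k\ge1.$$

By Lemma 2, both bounds pass to the stationary law. Since $f$ is Lipschitz on $\mathbb B$, part (i) also covers $\ell=f$, with a different constant. The loss in (ii) satisfies the pseudo-Lipschitz gradient assumption of Zhu et al. (2023) with $K_2=1$.

### 4.2 A convex dynamics that memorizes strings

We first describe the difficulty informally. By Lemma 2, changing *all* minibatches of ages between $t$ and $2t$ moves the iterate by $O(t^{-\gamma})$. If each minibatch contributed along its own orthogonal direction, it could typically leave a trace of size only $t^{-\gamma-1/2}$. For the upper bound to be attained, changing one of these minibatches must move the iterate about as far as changing all of them.

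We arrange this with coordinates indexed by strings of consecutive minibatches, as in spectrum kernels (Leslie et al., 2002). Data of age $t$ are stored in strings of length comparable to $t$. Coordinates of long strings grow while those of their substrings decay. The main task is to show that the gradient of a convex function can produce this motion.

Let $\mathcal P$ be a finite set of *points*. A *letter* is a $b$-element subset of $\mathcal P$, and a *history* $h$ is a finite sequence of letters. We write $h[t]$ for the letter of age $t$, so that $h[0]$ is the newest. Appending a letter $A$ gives the history $hA$.

**Lemma 5.** *Fix $p>2$, $b\ge1$ and $\kappa\ge1$. There are $c,C>0$, depending only on these, with the following property. For every finite $\mathcal P$ there are orthonormal vectors $(e_x)_{x\in\mathcal P}$ in a Hilbert space, a family of "admissible" histories, and vectors $\Theta(h),V(h)$ of norm at most $C$ for admissible $h$, such that:*

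*(a) The empty history is admissible. If $hA$ is admissible, then so is $h$, and*
$$\Theta(hA)=\Theta(h)-V(h)+\sum_{x\in A}e_x.$$

*(b) A sequence of $T$ independent uniform $b$-subsets of a set of $n>b$ points is admissible with probability at least $1-CT/n$.*

*(c) If $h,h'$ are admissible and some $x\in h[t]$ lies in no letter of $h'$, then $\|\Theta(h)-\Theta(h')\|\ge c(1+t)^{-\gamma}$.*

*(d) If $h\ne h'$ are admissible and have length at most $T$, then*
$$\langle V(h),\Theta(h)-\Theta(h')\rangle\ge\kappa\|V(h)-V(h')\|^2+c\|\Theta(h)-\Theta(h')\|^p+cT^{-4-2\gamma}.$$

Property (d) allows $V$ to be realized as a gradient. The next lemma does this by adapting the interpolation method of Taylor et al. (2017). Related extension formulas appear in Azagra et al. (2018).

**Lemma 6.** *Suppose that finitely many pairs $(\vartheta_h,g_h)\in\mathbb R^d\times\mathbb R^d$ satisfy, for all $h,h'$,*
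$$\langle g_h,\vartheta_h-\vartheta_{h'}\rangle\ge K_1^{-1}\|g_h-g_{h'}\|^2+4^p\mu\|\vartheta_h-\vartheta_{h'}\|^p.$$
*Then some function $U$ satisfies Assumptions 1 and 2 and has $\nabla U(\vartheta_h)=g_h$ for all $h$.*

By (a) and (b), SGD on the resulting loss follows the encoding for a constant fraction of an epoch, with constant probability. By (c), a Lipschitz surrogate can detect each point used during that time.

## 5 Conclusion

We determined the worst-case Wasserstein stability of constant step-size SGD on smooth uniformly convex losses. For every fixed batch-size and step-size, the resulting generalization bound for Lipschitz surrogates is exact up to constants at all times. The rate $1/n$ holds precisely when $p<3$.

We have not optimized the dimension in Theorem 4(ii), or its dependence on $\eta$ and $b$. Whether the training loss itself can attain the same lower bound when $p\ge3$ remains open.

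# Appendix

- Appendix A proves Proposition 1, Lemma 2 and Theorem 3.
- Appendix B constructs the encoding and proves Lemma 5.
- Appendix C proves Lemma 6 and Theorem 4.

## A Proofs of the Stability Results

In this section, constants depend only on $p$ and $q$.

### A.1 Proof of Proposition 1

Divide the segment between $\theta\ne\theta'$ into $N$ equal pieces. Apply (3) to each piece, sum, and multiply by $N$. This gives
$$\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge\mu N^{2-p}\|\theta-\theta'\|^p.$$
The right side diverges as $N\to\infty$. ∎

### A.2 Proof of Lemma 2

Let $\Delta=\theta-\theta'$, let $r=\|\Delta\|$, and let $g$ be the difference of the minibatch gradients at the two points. Co-coercivity of smooth convex functions gives $\|g\|^2\le K_1\langle g,\Delta\rangle$. Hence the distance $r_+$ after one step satisfies
$$r_+^2\le r^2-\eta\langle g,\Delta\rangle\le r^2-\eta\mu\min(r^p,r^2).\tag{4}$$

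A step moves the origin by at most $\eta\mu\le1$. By (4) with $\theta'=0$, the image of $\theta$ has norm at most $1+\eta\mu$ if $\|\theta\|\le1$. It has norm at most $2(1-\eta\mu/2)+\eta\mu=2$ if $1\le\|\theta\|\le2$. So $\mathbb B$ is invariant.

On $\mathbb B$ we have $r\le4$, so (4) gives $r_+^2\le r^2(1-4^{2-p}\eta\mu r^{p-2})$. Since $(1-y)^{-a}\ge1+ay$ for $a>0$ and $0\le y<1$, we obtain $r_+^{2-p}\ge r^{2-p}+c_p\eta\mu$. Iterating proves the distance bound.

Finally, let $S_1,S_2,\dots$ be the i.i.d. steps. Then $S_1\circ\dots\circ S_k(0)$ has law $\nu_k$. By the distance bound this sequence is uniformly Cauchy, and the law of its limit is invariant. ∎

### A.3 Proof of Theorem 3

Put $\pi=b/n$ and $t_*=(\eta\mu s^{p-2})^{-1}$, so that $z=\pi t_*$. Since $s\le5$ and $\eta\mu\le1/4$, the number $t_*$ is bounded below by a positive constant.

**Upper bound.** Let $I_i$ indicate that $\Omega_i$ contains the changed index. These are independent Bernoulli variables with mean $\pi$. Let $S_i$ be the steps for $X_n$, and put $y_i=S_k\circ\dots\circ S_{i+1}(\hat\theta_i)$. Then $y_0=\theta_k$ and $y_k=\hat\theta_k$.

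The points $y_i$ and $y_{i-1}$ result from applying the same $k-i$ steps to two points at distance at most $sI_i$. For $k>m$, the points $y_{k-m}$ and $\theta_k$ result from applying the same $m$ steps to two points of $\mathbb B$. Lemma 2 therefore gives, for every integer $m\ge1$,
$$\|\theta_k-\hat\theta_k\|\le Cs\Big[(m/t_*)^{-\gamma}\mathbf 1_{k>m}+\sum_{0\le t<\min(k,m)}I_{k-t}(1+t/t_*)^{-\gamma}\Big].\tag{5}$$

We use the inequality of Rosenthal (1970): independent non-negative variables satisfy
$$\Big\|\sum Y_t\Big\|_{L^q}\le C\Big(\sum\mathbb EY_t+\big(\sum\mathbb EY_t^q\big)^{1/q}\Big).$$

If $z\ge1$, take $m=\lceil z^{1/(p-1)}/\pi\rceil$. The first term in the bracket of (5) is at most $z^{1/(p-1)}$. The second has $L^q$ norm at most $C\pi m\le2Cz^{1/(p-1)}$.

If $z<1$, take $m=\lceil1/\pi\rceil$. Then
$$\pi\sum_{0\le t<m}(1+t/t_*)^{-\gamma q}\asymp z\int_0^{1/z}(1+u)^{-\gamma q}\,du\asymp H_q(z)^q.\tag{6}$$
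Since $\pi m\le2$, Rosenthal's and Hölder's inequalities bound the $L^q$ norm of the sum in (5) by $CH_q(z)$. The first term is at most $z^\gamma\le H_q(z)$. This proves (i).

**Lower bound.** Define $\psi:\mathbb R\to\mathbb R$ by
$$\psi(0)=0,\qquad\psi'(y)=2\mu\min\{1,(4|y|)^{p-2}\}.$$
Let $f(\theta,x)=\int_0^\theta\psi-x\theta$ with $x\in\{0,G\}$. Assumptions 1 and 3 are immediate. At least half of any interval of length $r$ satisfies $|y|\ge r/4$. So $\psi$ increases over that interval by at least $\mu\min(r,r^{p-1})$, which is Assumption 2.

Let $X_n$ consist of zeros, and let $\hat X_n$ have one entry equal to $G$. Then
$$\theta_k=0,\qquad\hat\theta_k=S(\hat\theta_{k-1})+sI_k,\qquad S(y)=y-\eta\psi(y).$$
The map $S$ is increasing and fixes $0$. Hence $Y\sim\hat\nu_\infty$ is non-negative, and $\mathcal W_q(\nu_\infty,\hat\nu_\infty)=\|Y\|_{L^q}$.

Suppose $z<1$. For $y>0$ we have $\eta\psi(y)/y\le\min\{1/2,C\eta\mu y^{p-2}\}$. It follows that $S(y)^{2-p}\le y^{2-p}+C\eta\mu$, and hence
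$$S^t(s)\ge cs(1+t/t_*)^{-\gamma}.$$
In stationarity, the last use of the changed point has age $t$ with probability $\pi(1-\pi)^t$. On that event, $Y\ge S^t(s)$. Since $G\le\mu$, we have $t_*\ge4$ and $\pi\le1/4$. So $(1-\pi)^t\ge1/4$ for $t<\lceil1/\pi\rceil$, and (6) gives the claim.

Suppose $z\ge1$. Stationarity gives $\mathbb E\psi(Y)=G/n$. Since $\psi(y)\le C\mu y^{p-1}$, we obtain
$$\|Y\|_{L^{p-1}}\ge csz^{1/(p-1)}.$$
Part (i) gives $\|Y\|_{L^p}\le Csz^{1/(p-1)}$. Interpolating $L^{p-1}$ between $L^1$ and $L^p$ yields $\|Y\|_{L^1}\ge csz^{1/(p-1)}$. This proves (ii) for every $q\ge1$. ∎

## B Proofs for the String Encoding

### B.1 Construction

We use four parameters, chosen in this order:

1. a large multiple $B$ of $4$, depending only on $p$;
2. a large integer $\tau\ge4$, depending on $p$ and $\kappa$;
3. a small $\alpha\in(0,1]$;
4. a large integer $L>3\tau B$.

None of them depends on $\mathcal P$. Set $\rho=1-1/\tau$ and
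$$\tau_j=\tau B^j,\qquad L_j=8\tau_{j+1},\qquad\alpha_j=\alpha B^{-(\gamma+1/2)j},\qquad\beta_j=\alpha_j^2/\tau_j.$$
Note that $\beta_{j+1}=B^{-2-2\gamma}\beta_j$.

Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $j\ge1$ and real $t\ge0$, put
$$\chi_j(t)=\chi(t/\tau_j),\qquad a_j(t)=\alpha_j\chi_j(t)(1-t/L_j)_+^2,\qquad v_j(t)=a_j(t)-a_j(t+1).$$

Precede every history by one fixed infinite sequence of dummy letters. These are pairwise disjoint $b$-sets of new points. Thus $h[t]$ is defined for all integers $t\ge0$.

A string of $l$ letters *occurs in $h$ at age $t$* if it equals $(h[t],h[t-1],\dots,h[t-l+1])$. The age of an occurrence is therefore the age of its oldest letter. A *word of level $j\ge1$* is a string of $B^j$ letters. For $t\ge B^j-1$, let $w_j(h,t)$ be the level-$j$ word occurring in $h$ at age $t$.

Call $h$ **admissible** if both of the following hold.

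- **(A1)** Letters whose ages are distinct and differ by less than $L$ are disjoint.
- **(A2)** For each $j\ge1$, no string of $B^j/2$ letters occurs at two distinct ages that differ by at most $2L_j$.

Take orthonormal vectors $e_x$ and $e_w$, indexed by all points (including dummy points) and all words. Write $u(A)=\sum_{x\in A}e_x$, and define
$$\Theta_0(h)=\sum_{t<L}\rho^tu(h[t]),\qquad V_0(h)=\tau^{-1}\Theta_0(h)+\rho^Lu(h[L-1]),$$
$$\Theta_j(h)=\sum_{t\ge B^j-1}a_j(t)e_{w_j(h,t)},\qquad V_j(h)=\sum_{t\ge B^j-1}v_j(t)e_{w_j(h,t)}\qquad(j\ge1).$$
Let $\Theta=\sum_{j\ge0}\Theta_j$ and $V=\sum_{j\ge0}V_j$.

Different levels are orthogonal. For admissible $h$, the level-$j$ words of ages below $L_j$ are distinct. Hence
$$\|\Theta_j(h)\|+\|V_j(h)\|\le C\tau_j^{-\gamma}\qquad(j\ge0),\tag{7}$$
where $C$ depends only on $p,b,B,\tau$. In particular, $\Theta$ and $V$ are bounded.

### B.2 Proof of Lemma 5(a)–(c)

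**(a)** The claims about admissibility are immediate. Appending a letter increases every age by one. At each level $j\ge1$ it also creates a word of age $B^j-1$, whose coefficient is zero. So $\Theta_j(hA)=\Theta_j(h)-V_j(h)$. At level zero,
$$\Theta_0(hA)=u(A)+\rho\Theta_0(h)-\rho^Lu(h[L-1])=\Theta_0(h)-V_0(h)+u(A).$$

**(b)** Condition (A1) fails with probability at most $TLb^2/n$. A string containing a dummy letter occurs at most once. Two strings of $l$ random letters at distinct positions, whether or not they overlap, agree with probability $\binom nb^{-l}\le n^{-l}$. So (A2) fails with probability at most
$$T\sum_{j\ge1}2L_jn^{-B^j/2}\le CT/n.$$

**(c)** If $t<2\tau_1$, the $e_x$-coordinates of $\Theta(h)$ and $\Theta(h')$ differ by at least $\rho^{2\tau_1}$. Otherwise choose $j\ge1$ with $2\tau_j\le t<2\tau_{j+1}$. The $B^j$ level-$j$ words of $h$ with ages $t,\dots,t+B^j-1$ contain the letter $h[t]$, so they do not occur in $h'$. Each has coefficient at least $\alpha_j/4$. The distance is therefore at least
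$$B^{j/2}\alpha_j/4=\alpha B^{-\gamma j}/4\ge c(1+t)^{-\gamma}.\qquad∎$$

### B.3 Technical lemmas

In this subsection, $c$ and $C$ denote absolute constants. In particular, they do not depend on $B,\tau,\alpha$ or $L$. From the definitions,
$$|a_j|\le\alpha_j,\qquad\int_0^\infty|a_j'|\le2\alpha_j,\qquad|a_j'|+|v_j|\le\frac{C\alpha_j}{\tau_j},\qquad|v_j'|\le\frac{C\alpha_j}{\tau_j^2}.\tag{8}$$

Put $\Psi_j(t)=-\int_t^\infty v_ja_j'$, so that $|\Psi_j|\le C\beta_j$. Define
$$m_j(t,t')=\Psi_j(t')-\Psi_j(t)-v_j(t)\big(a_j(t')-a_j(t)\big)=\int_t^{t'}\big(v_j(r)-v_j(t)\big)a_j'(r)\,dr,$$
$$\delta_j(t,t')=\min\{1,|t-t'|/\tau_j\}.$$

The first lemma says that a decaying coordinate contributes positively, and bounds the possible loss from a growing one.

**Lemma 7.** *For all $t,t'\ge0$, we have $|m_j(t,t')|\le C\beta_j\delta_j(t,t')^2$. If $t,t'\ge2\tau_j$, then $m_j(t,t')\ge0$. If in addition $\min(t,t')\le4\tau_{j+1}$, then*
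$$m_j(t,t')\ge c\,\frac{\beta_j}B\,\delta_{j+1}(t,t')^2.$$

*Proof.* The first bound follows from (8). On $[2\tau_j,\infty)$, both $a_j$ and $v_j$ are non-increasing. There, $m_j(t,t')$ is the integral of $|v_j(r)-v_j(t)|\,|a_j'(r)|$ over the interval between $t$ and $t'$.

For the last claim, let $t_-=\min(t,t')$ and $y=\tau_{j+1}\delta_{j+1}(t,t')$. On $[t_-,t_-+y]$ we have $v_j'=-2\alpha_j/L_j^2$ and $|a_j'|\ge\alpha_j/(2L_j)$. The middle third of this interval contributes at least $\alpha_j^2y^2/(9L_j^3)$ to the integral. ∎

Now fix distinct admissible histories $h,h'$, and let $t_0$ be the smallest age at which their letters differ. Write
$$\Delta\Theta_j=\Theta_j(h)-\Theta_j(h'),\qquad\Delta V_j=V_j(h)-V_j(h'),\qquad M_j=\langle V_j(h),\Delta\Theta_j\rangle.$$

For a level-$j$ word $w$, let $t_w$ be its age in $h$ if it occurs there at an age below $L_j$. Otherwise put $t_w=L_j$. This is well defined by (A2). Define $t'_w$ in the same way from $h'$, and write $\delta_i(w)=\delta_i(t_w,t'_w)$.

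A level-$j$ word is *new* if $t_w$ or $t'_w$ lies in $Z_j=[\tau_j/2,3\tau_j]$. It is *visible* if $t_w$ or $t'_w$ lies in $[\tau_j/2,4\tau_{j+1}]$. Set
$$P_j=\sum_{w\text{ new, level }j}\delta_j(w)^2,\qquad D_j=\sum_{w\text{ visible, level }j}\delta_{j+1}(w)^2,$$
$$J_i(w)=\big(\chi_i(t'_w)-\chi_i(t_w)\big)\,\mathbf 1\{|t_w-t'_w|\le\tau_i/4\}.$$
Then $J_i(w)=0$ unless both ages lie in $Z_i$. Moreover,
$$|\chi_i(t'_w)-\chi_i(t_w)-J_i(w)|\le16\,\delta_i(w)^2.\tag{9}$$

The next lemma compares consecutive levels.

**Lemma 8.** *For every $j\ge1$:*

*(i) $P_{j+1}\le16BD_j$.*

*(ii) $\big|\sum_{W\text{ level }j+1}J_{j+1}(W)-\sum_{w\text{ level }j}J_{j+1}(w)\big|\le16P_{j+1}$.*

*(iii) $\|\Delta\Theta_j\|^2+\tau_j^2\|\Delta V_j\|^2\le CB^4\alpha_j^2(D_j+D_{j+1})$.*

*Proof.* (i) Let $W=w_{j+1}(h,t)$ with $t\in Z_{j+1}$. Its *children* are the level-$j$ words of $h$ whose occurrences overlap it. They have ages from $t-B^{j+1}+1$ to $t+B^j-1$, so they are all visible. Call a child $w$ *close* if $\delta_{j+1}(w)<1$. A close child has $t'_w<L_j$, so it occurs in $h'$, with shift $t'_w-t_w$.

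We claim that
$$\delta_{j+1}(W)^2\le\frac4{B^j}\sum_{w\text{ child of }W}\delta_{j+1}(w)^2.\tag{10}$$
This is immediate if at least $B^j/4$ children are not close.

Otherwise, successive close children overlap in at least $B^j/2$ letters. Their common string occurs in $h'$ with each of their two shifts, and these shifts differ by less than $2\tau_{j+1}$. By (A2), the shifts are equal. So all close children have the same shift.

Every letter of $W$ lies in $B^j$ children, and hence in a close one. Thus $W$ occurs in $h'$ with that common shift. Each close child therefore has $\delta_{j+1}(w)=\delta_{j+1}(W)$, and there are at least $B^j/4$ of them. This proves (10).

A word is a child of at most $2B^{j+1}$ such words $W$. Summing (10), and repeating the argument with $h$ and $h'$ exchanged, gives (i).

(ii) Both sums can be indexed by the integer ages $t\in Z_{j+1}$ in $h$. Pair $W=w_{j+1}(h,t)$ with its prefix $w=w_j(h,t)$. If $|t'_W-t|\le\tau_{j+1}/4$, then $t'_w=t'_W$ and the two terms cancel. Otherwise $J_{j+1}(W)=0$ and $|J_{j+1}(w)|\le1\le16\delta_{j+1}(W)^2$. Since $W$ is new, (ii) follows.

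(iii) By (8), a level-$j$ word $w$ contributes at most $C\alpha_j^2\delta_j(w)^2\le CB^2\alpha_j^2\delta_{j+1}(w)^2$. This handles the visible words.

Any other word with a non-zero contribution has one age, say $t_w$, in $(4\tau_{j+1},L_j)$. It is the prefix of $W=w_{j+1}(h,t_w)$, which is visible. If $\delta_{j+1}(W)<1$, then $W$, and hence $w$, occurs in $h'$ at age $t'_W<2L_j$. By (A2), $t'_w=\min(t'_W,L_j)$. So in all cases
$$\delta_{j+1}(w)\le\delta_{j+1}(W)\le B\,\delta_{j+2}(W).$$
Distinct words $w$ give distinct words $W$, which proves (iii). ∎

We now show that the decaying levels compensate for the growing ones.

**Lemma 9.** *If $B$ is large enough in terms of $p$, then*
$$\sum_{j\ge1}M_j\ge\frac cB\sum_{j\ge1}\beta_jD_j-C\alpha^2\,\mathbf 1\{t_0\le3\tau_1\}.$$

*Proof.* Put $\lambda_j=\sum_{i\ge j}\Psi_i(0)$, so that $|\lambda_j|\le C\beta_j$. Define
$$\Phi_j=\Psi_j-\lambda_j(1-\chi_j)+\lambda_{j+1}(1-\chi_{j+1}).$$
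The functions $\Phi_j,a_j,v_j$ all vanish on $[0,\tau_j/2)$ and at $L_j$.

In each history, every integer age in $[B^j-1,L_j)$ belongs to exactly one level-$j$ word. Hence $\sum_w(\Phi_j(t'_w)-\Phi_j(t_w))=0$. Writing $t=t_w$ and $t'=t'_w$, we obtain $M_j=\sum_w\tilde m_j(w)$, where
$$\begin{aligned}
\tilde m_j(w)&=\Phi_j(t')-\Phi_j(t)-v_j(t)\big(a_j(t')-a_j(t)\big)\\
&=m_j(t,t')+\lambda_j\big(\chi_j(t')-\chi_j(t)\big)-\lambda_{j+1}\big(\chi_{j+1}(t')-\chi_{j+1}(t)\big).
\end{aligned}$$

We claim that every level-$j$ word satisfies
$$\tilde m_j(w)\ge\lambda_jJ_j(w)-\lambda_{j+1}J_{j+1}(w)+c\frac{\beta_j}B\delta_{j+1}(w)^2\,\mathbf 1_{\rm visible}-C\beta_j\delta_j(w)^2\,\mathbf 1_{\rm new}.\tag{11}$$
If $w$ is new, this follows from the first bound of Lemma 7, from (9), and from $\delta_{j+1}\le\delta_j$.

Suppose $w$ is not new, so that $J_j(w)=0$. Replace any age below $\tau_j/2$ by $L_j$. This changes neither $\tilde m_j(w)$ nor $J_{j+1}(w)$. Both ages now exceed $3\tau_j$, so the $\chi_j$ term vanishes. There are two cases.

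- If $w$ is not visible, both ages now exceed $4\tau_{j+1}$. Then $J_{j+1}(w)=0$ and $\tilde m_j(w)=m_j(t,t')\ge0$.
- If $w$ is visible, the replacement has not decreased $\delta_{j+1}$, and the last bound of Lemma 7 applies. By (9), replacing the $\chi_{j+1}$ difference by $J_{j+1}(w)$ costs at most $C\beta_{j+1}\delta_{j+1}^2$. For large $B$ this is at most half of that bound.

This proves (11).

Sum (11) over all words and levels. The sums converge absolutely, because at most $2L_j$ words contribute at level $j$ and $\sum_j\beta_jL_j<\infty$. Applying Lemma 8(ii) to the $J$ terms gives
$$\sum_{j\ge1}M_j\ge\lambda_1\sum_{w\text{ level }1}J_1(w)-C\beta_1P_1+\sum_{j\ge1}\Big(c\frac{\beta_j}BD_j-C\beta_{j+1}P_{j+1}\Big).$$

By Lemma 8(i),
$$\beta_{j+1}P_{j+1}\le16B^{-2\gamma}\,\frac{\beta_j}BD_j.$$
Since $\gamma>0$, a large $B$ makes each negative term in the last sum at most half of the corresponding positive term.

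The first two terms involve only new words of level one, of which there are at most $6\tau_1$. If $t_0>3\tau_1$, all these words have $t_w=t'_w$, and both terms vanish. Otherwise their total size is at most $C\beta_1\tau_1\le C\alpha^2$. ∎

### B.4 Proof of Lemma 5(d)

Fix $B$ as in Lemma 9. Below, $c_p\le1$ and $C_p$ depend only on $p$. Put
$$M=\sum_{j\ge0}M_j=\langle V(h),\Delta\Theta\rangle,\qquad\mathcal N=\frac{\|\Delta\Theta_0\|^2}\tau+\sum_{j\ge1}\beta_jD_j.$$

**Level zero.** By (A1), the vectors $\Theta_0(h)$ and $\Theta_0(h')$ have equal norms and have coordinates in $[0,1]$. If $t_0\ge L$, then $\Delta\Theta_0=\Delta V_0=0$. Consequently,
$$M_0\ge\frac{\|\Delta\Theta_0\|^2}{2\tau}-b\rho^L\mathbf 1_{t_0<L},\qquad\|\Delta V_0\|^2\le\frac{2\|\Delta\Theta_0\|^2}{\tau^2}+4b\rho^{2L}\mathbf 1_{t_0<L}.\tag{12}$$

**Choice of $\alpha$.** Suppose $t_0\le3\tau_1$. A point of $h[t_0]\setminus h'[t_0]$ has coefficient $\rho^{t_0}$ in $\Theta_0(h)$. By (A1) and the minimality of $t_0$, its coefficient in $\Theta_0(h')$ is at most $\rho^{t_0+1}$. Hence
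$$\|\Delta\Theta_0\|\ge\rho^{3\tau_1}/\tau.\tag{13}$$
Given $\tau$, choose $\alpha$ so small that the term $C\alpha^2$ in Lemma 9 is at most $\rho^{6\tau_1}/(4\tau^3)$. Lemma 9, (12) and (13) then give
$$M\ge2c_p\mathcal N-b\rho^L\mathbf 1_{t_0<L}.\tag{14}$$

**Choice of $L$.** If $t_0>3\tau_1$, take $j\ge1$ with $\tau_j\le t_0<\tau_{j+1}$. The visible word $w_j(h,t_0)$ has $t'_w\ne t_0$, so $D_j\ge\tau_{j+1}^{-2}$. Together with (13), this shows that in all cases
$$\mathcal N\ge c'(1+t_0)^{-4-2\gamma},\tag{15}$$
where $c'>0$ does not depend on $L$.

Choose $L>3\tau_1$ so large that $4b\tau\rho^L\le c_pc'L^{-4-2\gamma}$. Then $4b\tau\rho^L\mathbf 1_{t_0<L}\le c_p\mathcal N$. Combining this with (12), (14) and Lemma 8(iii), we obtain
$$M\ge c_p\mathcal N,\qquad\|\Delta V\|^2\le\frac{C_p}\tau\mathcal N,\qquad\sum_{j\ge0}\frac{\|\Delta\Theta_j\|^2}{\tau_j}\le C_p\mathcal N.\tag{16}$$

**Conclusion.** We show that each of the three terms on the right of (d) is at most $M/3$.

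The constants in (16) do not depend on $\tau$. We may therefore take $\tau\ge3\kappa C_p/c_p$ at the outset, which gives $M/3\ge\kappa\|\Delta V\|^2$.

Distinct histories of length at most $T$ have $t_0<T$. So (15) gives $M/3\ge cT^{-4-2\gamma}$.

Finally, let $r=\|\Delta\Theta\|$, which is positive because $M>0$. By (7) and (16), for every $i\ge0$,
$$r^2\le C_p\tau_i\mathcal N+C\tau_i^{-2\gamma}.$$
Take the least $i$ for which the last term is at most $r^2/2$. Since $r$ is bounded, $\tau_i\le Cr^{-1/\gamma}$. Therefore $\mathcal N\ge cr^{2+1/\gamma}=cr^p$, which completes the proof of (d). ∎

## C Proofs of the Generalization Results

### C.1 Proof of Lemma 6

Put $\Lambda=4^p\mu$, $y_h=\vartheta_h-g_h/K_1$ and $Q_h=-\|g_h\|^2/(2K_1)$.

Adding the hypotheses for $(h,h')$ and $(h',h)$ gives
$$\langle g_h-g_{h'},\vartheta_h-\vartheta_{h'}\rangle\ge2\|g_h-g_{h'}\|^2/K_1.$$
Hence $\|y_h-y_{h'}\|\le\|\vartheta_h-\vartheta_{h'}\|$. It follows that
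$$Q_{h'}-Q_h-\langle g_h,y_{h'}-y_h\rangle=\langle g_h,\vartheta_h-\vartheta_{h'}\rangle-\frac{\|g_h-g_{h'}\|^2}{2K_1}\ge\Lambda\|y_h-y_{h'}\|^p.$$

Define
$$Q(y)=\max_h\big\{Q_h+\langle g_h,y-y_h\rangle+\Lambda\|y-y_h\|^p\big\}.$$
At $y_h$, the term with index $h$ attains the maximum. Thus $g_h\in\partial Q(y_h)$.

For $p\ge2$, Lemma 4 of Nesterov (2008) gives
$$\|y'\|^p\ge\|y\|^p+p\|y\|^{p-2}\langle y,y'-y\rangle+2^{2-p}\|y'-y\|^p.$$
Subgradients of $Q$ are convex combinations of gradients of active terms. So $g\in\partial Q(y)$ and $g'\in\partial Q(y')$ imply
$$\langle g-g',y-y'\rangle\ge2^{3-p}\Lambda\|y-y'\|^p.$$

Let $U(\theta)=\min_y\{Q(y)+\frac{K_1}2\|\theta-y\|^2\}$ be the Moreau envelope of $Q$. It is convex with a $K_1$-Lipschitz gradient, and $g=\nabla U(\theta)$ if and only if $g\in\partial Q(\theta-g/K_1)$. In particular, $\nabla U(\vartheta_h)=g_h$.

For arbitrary $\theta,\theta'$, put $\Delta\theta=\theta-\theta'$, $\Delta g=\nabla U(\theta)-\nabla U(\theta')$ and $\Delta y=\Delta\theta-\Delta g/K_1$. Then
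$$\langle\Delta g,\Delta\theta\rangle\ge2^{3-p}\Lambda\|\Delta y\|^p+K_1\|\Delta\theta-\Delta y\|^2.$$
One of the two norms on the right is at least $\|\Delta\theta\|/2$. Since $K_1\ge4\mu$, Assumption 2 follows. ∎

### C.2 Proof of Theorem 4

Constants may now depend on all the parameters fixed in the theorem.

**Upper bound.** Take expectations in (5) with $m=n$, and apply (2). The remainder $n^{-\gamma}\mathbf 1_{k>n}$ is at most $n^{-1}\sum_{t=1}^{\min(k,n)}t^{-\gamma}$. This proves (i).

For (ii), apply Lemma 5 with $|\mathcal P|=n^3$ and $\kappa=1/(\eta K_1)$. Let $T=\lfloor c_1n\rfloor$, where $c_1$ is small enough that $bT\le n/4$ and the failure probability in Lemma 5(b) is at most $1/8$. Let $\mathcal H$ be the set of admissible histories of length at most $T$. Then $\log|\mathcal H|\le Cn\log n$.

**Step 1: reducing the dimension.** We use the Johnson–Lindenstrauss lemma in the following form. Given $N\ge2$ vectors in a Hilbert space and $\varepsilon\in(0,1)$, there is a linear map $\Pi$ from their span into $\mathbb R^d$, with $d\le C\varepsilon^{-2}\log N$, such that
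$$|\langle\Pi y,\Pi y'\rangle-\langle y,y'\rangle|\le\varepsilon\|y\|\|y'\|$$
for all $y,y'$ among them.

Apply it to the vectors $\Theta(h),V(h),e_x$ with $h\in\mathcal H$ and $x\in\mathcal P$, taking $\varepsilon=c_2n^{-4-2\gamma}$. This gives the stated dimension.

All these vectors are bounded. So the inner product and the two norm terms in Lemma 5(d) change by at most $C\varepsilon$, as do the squared distances in Lemma 5(c). For small $c_2$, the last term of (d) absorbs its errors. The projected vectors therefore satisfy (d) without that term, and (c) with a smaller constant. They satisfy (a) by linearity.

**Step 2: the loss.** For a small constant $\zeta>0$, set
$$\vartheta_h=\zeta\,\Pi\big(\Theta(h)-\Theta(\emptyset)\big),\qquad g_h=\frac\zeta\eta\,\Pi V(h).$$
Identify each $x\in\mathcal P$ with the vector $(\zeta b/\eta)\Pi e_x$. These vectors are distinct, and we let $\mathcal D$ be uniform on them. By Step 1,
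$$\langle g_h,\vartheta_h-\vartheta_{h'}\rangle\ge K_1^{-1}\|g_h-g_{h'}\|^2+\frac{c\,\zeta^{2-p}}\eta\|\vartheta_h-\vartheta_{h'}\|^p.$$
Since $p>2$, Lemma 6 applies when $\zeta$ is small. Let $U$ be the resulting function, and put $f(\theta,x)=U(\theta)-\langle x,\theta\rangle$.

This loss satisfies Assumptions 1 and 2. The data vectors and $\nabla U(0)=g_\emptyset$ have norm $O(\zeta)$, so Assumption 3 also holds for small $\zeta$. By Lemma 5(a), for $hA\in\mathcal H$,
$$\vartheta_{hA}=\vartheta_h-\frac\eta b\sum_{x\in A}\nabla f(\vartheta_h,x).$$
Thus SGD, started at $0$ and given the minibatches of $h\in\mathcal H$, arrives exactly at $\vartheta_h$.

**Step 3: the surrogate.** Let $\sigma(t)=c_3(1+t)^{-\gamma}$. By the projected form of Lemma 5(c), we can choose $c_3>0$ so that
$$\|\vartheta_h-\vartheta_{h'}\|\ge2\sigma(t)$$
whenever some point of $h[t]$ is absent from $h'$. Here and below, $t$ is smaller than the length of $h$. Define
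$$\varphi(\theta,x)=\max_{h\in\mathcal H,\ t:\ x\in h[t]}\big(\sigma(t)-\|\theta-\vartheta_h\|\big)_+,\qquad\ell=\sigma(0)-\varphi.$$
The surrogate $\ell$ is $1$-Lipschitz and takes values in $[0,\sigma(0)]$.

Fix any $\theta$, and consider the pairs $(h,t)$ with $\|\theta-\vartheta_h\|<\sigma(t)$. If there are any, choose one, $(h',t')$, with $t'$ maximal. Every such pair satisfies $\|\vartheta_h-\vartheta_{h'}\|<2\sigma(t)$, so every point of $h[t]$ appears in $h'$. Hence $\varphi(\theta,x)>0$ for at most $bT$ points $x$. This gives
$$\mathbb E_{x\sim\mathcal D}\,\varphi(\theta,x)\le\sigma(0)/n^2\qquad\text{for every }\theta.\tag{17}$$

**Step 4: the training points.** Fix $k\ge1$, and let $h$ consist of the last $\min(k,T)$ minibatches. Let $\mathcal G$ be the event that the training points are distinct and $h$ is admissible. For large $n$, we have $\mathbb P(\mathcal G)\ge3/4$.

On $\mathcal G$, Step 2 gives $\theta_k=\vartheta_h$ if $k\le T$. If $k>T$, compare the run with one restarted from $0$ at time $k-T$. Lemma 2 then gives $\|\theta_k-\vartheta_h\|\le CT^{-\gamma}$.

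Put $k_1=\min(k,\lfloor c_4n\rfloor)$, with $c_4\le c_1$ small enough. In both cases,
$$\varphi(\theta_k,x)\ge\sigma(t)/2\qquad\text{on }\mathcal G,\text{ for all }t<k_1\text{ and }x\in h[t].$$

Let $i_t$ be the smallest index in $\Omega_{k-t}$. Let $\mathcal A_t$ be the event that $i_t$ lies in none of $\Omega_{k-t+1},\dots,\Omega_k$. Then $\mathbb P(\mathcal A_t)\ge1-tb/n\ge3/4$. The indices $i_t$ for which $\mathcal A_t$ occurs are distinct. Consequently,
$$\mathbb E\Big[\frac1n\sum_{i=1}^n\varphi(\theta_k,x_i)\Big]\ge\frac1n\sum_{t<k_1}\frac{\sigma(t)}2\,\mathbb P(\mathcal G\cap\mathcal A_t)\ge\frac1{4n}\sum_{t<k_1}\sigma(t).$$

Subtracting (17), we obtain for all large $n$
$$\operatorname{gen}_k(\ell)\ge\frac{c_3}{8n}\sum_{t=1}^{k_1}t^{-\gamma}\ge\frac cn\sum_{t=1}^{\min(k,n)}t^{-\gamma}.$$
The last inequality holds because the summands decrease and $k_1$ is at least a constant fraction of $\min(k,n)$. The loss, the distribution and the surrogate do not depend on $k$, which proves (ii). ∎
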